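# No Short Cut: Tuning Data Weights and Feature Scales Together Needs a Polynomial Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of gradient descent on a least-squares problem depends on how the examples are weighted and how the features are scaled. Either choice alone can be nearly optimized with $\widetilde O(\kappa_\star^{1.5})$ matrix–vector products, where $\kappa_\star$ is the best attainable condition number. Jambulapati et al. (2023), who proved this, left open whether their framework extends to both choices at once. We show that no method based on matrix–vector products has such a guarantee. There are $d$-column matrices with $\kappa_\star<2$ on which $d^{1/500}$ products do not suffice even to reach condition number $d^{1/500}$. The entries, the initial condition number and a good scaling are all polynomially bounded. The obstacle is the lookahead horizon: on our instances, a short sequence of products succeeds where far more products, made in slightly fewer steps, fail. We also give an algorithm for $k$ groups of features whose overhead is nearly linear in $k$.

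## 1 Introduction

Two standard ways to speed up training are to reweight the data and to give each feature its own learning rate. For least squares, these are diagonal scalings of the rows and of the columns of the data matrix. Choosing both to minimize the condition number is a classical problem [Bauer, 1963], and the joint optimum can be far better than either one-sided optimum.

Jambulapati et al. [2023] gave the first fast algorithms for the one-sided problems. Their cost is $\widetilde O(\kappa_\star^{1.5})$ matrix–vector products, with only logarithmic dependence on the dimension. For the joint problem, the known method uses generic semidefinite programming [Qu et al., 2022]. Extending the fast framework to simultaneous row and column scaling is posed as an open problem in [Jambulapati et al., 2023, footnote 3].

This problem has a parallel in data mixing. Das et al. [2026] show that the worth of a training domain may become visible only after enough sequential steps. Under a fixed budget, many short lookaheads can therefore lose to a few long ones. In their strongly convex setting, the required horizon is controlled by the conditioning of the training loss, up to logarithmic factors when gradients are exact. Is it still controlled by $\kappa_\star$ when the learning rates are tuned too?

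We prove that it is not. A long chain of dependencies between data weights can be hidden in a problem with $\kappa_\star<2$. This turns short-horizon bias into a barrier for every algorithm based on products.

Our main **contributions** are:

<u>Fast joint scaling is impossible</u>: Any randomized algorithm needs $d^{\Omega(1)}$ products to approximate the best joint scaling within a factor $d^{\Omega(1)}$, even when $\kappa_\star<2$ (Section 6.1). This answers the open problem negatively in the matrix–vector model.

<u>A linear overhead suffices</u>: With $k$ groups of features whose optimal scales have range $U$, we reach a $(1+\varepsilon)$-optimal scaling after $O(k\log U/\varepsilon^2)$ scale updates. Each follows an inner run of $\widetilde O(\kappa_\star^{1.5})$ products (Section 6.2).

## 2 Related Work

**Diagonal scaling.** The closest works are Jambulapati et al. [2023] and Qu et al. [2022]. Our inner solver follows the former's reduction to packing semidefinite programs, but also returns a dual certificate. Its packing step adapts Young [2001] and Allen-Zhu et al. [2016], with the Schatten potential of Jambulapati, Li and Tian [2020]. Kunstner et al. [2023] use hypergradients as cutting planes for per-coordinate step sizes, with the data weights fixed.

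**Lookahead horizons.** Wu et al. [2018] identified short-horizon bias in learning-rate tuning. Das et al. [2026] quantify it for data weights. Both analyze specific algorithms.

**Matrix–vector lower bounds.** Braverman et al. [2020] and Dereziński et al. [2026] prove lower bounds for linear systems. Those bounds grow with the condition number, whereas our instances have constant $\kappa_\star$.

**Techniques.** Our construction combines pointer chasing [Nisan and Wigderson, 1993], the midpoint recursion of Savitch [1970], and the idea behind hierarchical bases [Yserentant, 1986]. The hybrid argument is modeled on Bennett et al. [1997].

## 3 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $e_j$ for standard basis vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a subspace $\mathcal S$, $\Pi_{\mathcal S}$ is the orthogonal projector. The condition number $\kappa(B)$ of a positive semidefinite (PSD) matrix is $\lambda_{\max}/\lambda_{\min}$, and is infinite if $B$ is singular. TV denotes total variation distance.

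## 4 Problem Formulation

Let $A\in\mathbb R^{n\times d}$ have rows $a_i$, and let example $i$ have loss $\frac12(a_i^\top\theta-y_i)^2$. Data weights $w\in\mathbb R^n_{\ge0}$ give the training Hessian $H(w)=\sum_iw_ia_ia_i^\top$. Let $D\succ0$ be a diagonal matrix of feature scales. Gradient descent with learning rates proportional to $D^{-1}$ converges at a rate governed by
$$\kappa(w,D):=\kappa\big(D^{-1/2}H(w)D^{-1/2}\big).$$
The **joint scaling** problem is to approach $\kappa_\star:=\inf_{w,D}\kappa(w,D)$.

**Access model.** A *product* is an exact evaluation of $Av$ or $A^\top u$. An algorithm has *horizon* $T$ and *budget* $N$ if it makes at most $N$ products in $T$ sequential steps. The products in a step may depend on all earlier answers. Randomness and other computation are free. This model includes full-batch gradients, Hessian–vector products, sketching and unrolled hypergradients.

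**Our main focus.** We ask whether $\mathrm{poly}(\kappa_\star,\log(nd))$ products suffice, as they do for one-sided scaling.

**Our key insight.** For one-sided scaling, a long chain forces a large $\kappa_\star$. Joint scaling can make the chain well conditioned without making it any easier to find.

*Table 1: Products needed for a constant-factor approximation.*

| Tuned variables | Products | Source |
|---|---|---|
| Weights only, or scales only | $\widetilde O(\kappa_\star^{1.5})$ | Jambulapati et al. [2023] |
| Both, even if $\kappa_\star<2$ | $d^{\Omega(1)}$ | Section 6.1 |
| Both, $k$ groups with scale range $U$ | $\widetilde O(k\,\kappa_\star^{1.5}\log U)$ | Section 6.2 |

## 5 Motivating Example and Initial Insights

**A chain.** Take $d=h$, $a_1=e_1$ and $a_j=e_j-e_{j-1}$ for $j\ge2$. A gradient step couples only neighboring coordinates. Hence the hypergradient of $\theta_h$ with respect to $w_1$ is zero at every horizon below $h$.

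**Proposition 5.1.** *On the chain, tuning only $w$ or only $D$ gives $\kappa(w,D)\ge h^2/3$. Tuning both gives $\kappa_\star<2$.*

*Proof.* The vector $\theta_j=j$ has $a_i^\top\theta=1$ for all $i$ and $\|\theta\|^2\ge h^3/3$. If $D=I$, then $\theta^\top H\theta\le h\max_iw_i\le h\lambda_{\max}(H)$. If $w=\mathbf 1$ and $D\preceq H\preceq gD$, then $D\succeq I/g$, so $h\ge h^3/(3g)$. Finally, $w_j=D_{jj}=36^{-j}$ turns row $j\ge2$ into $e_j-e_{j-1}/6$. All singular values then lie in $[5/6,7/6]$. ∎

**Folding the chain.** This scaling has exponential range, which we want to avoid. So we introduce one feature for the increment across each dyadic interval, and one row stating that this increment is the sum over the two halves. The scales now decay along a tree of depth $\log_2h$, and their range is polynomial.

The new rows vanish on every consistent assignment of increments. Therefore every link of the chain must still carry weight. If the links have to be discovered one after another, so do the data weights.

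## 6 Main Results: No Short Cut

### 6.1 Lower Bound for Joint Scaling

**Theorem 6.1.** *There is an absolute constant $C$ such that the following holds. Let $d\ge2$ and $T,N\ge1$ be integers, let $g\ge2$, and suppose*
$$N\le\frac{d^{1/4}}{C\,g^{15}\,(T\log d)^{85}}.\tag{1}$$
*Then there is a distribution over matrices with $d$ columns and at most $d^{3/2}$ rows with three properties.*

*(I) Every matrix has entries of magnitude at most $d$. It admits a pair with $\kappa(w,D)<2$ whose scales and nonzero weights lie in $[d^{-2},d]$.*

*(II) Every randomized algorithm with horizon $T$ and budget $N$ outputs a pair with $\kappa(w,D)\le g$ with probability at most $1/9$.*

*(III) Some algorithm with horizon and budget $O(T\log d)$ always outputs a pair with $\kappa(w,D)<2$.*

The detailed version and proof are in Appendix A. Taking $g=d^{1/500}$ and $T=N=\lfloor g\rfloor$ gives the answer to the open problem.

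**Corollary 6.2.** *For large $d$, no algorithm making $d^{1/500}$ products attains $\kappa(w,D)\le d^{1/500}$ with probability above $1/9$ on every matrix satisfying (I).*

Property (I) implies $\kappa(A^\top A)\le d^{O(1)}$. Allowing polylogarithmic dependence on the initial conditioning, or on the range of the scaling, therefore does not help. If positive weights are required, the zero weights in (I) can be replaced by $d^{-O(1)}$.

**Remark 6.3.** Fix $g$ and $T$. By (II) and (III), a budget of $O(\log d)$ succeeds over a logarithmic horizon, while a budget of $d^{1/4}/\mathrm{polylog}(d)$ fails over horizon $T$. This resembles the "less is more" principle of Das et al. [2026], and is valid against all algorithms in the model.

### 6.2 An Algorithm with Few Scale Updates

Partition the features into $k$ groups with coordinate projectors $E_1,\dots,E_k$, and put $D(s)=\sum_js_jE_j$. Unrestricted scaling is the case $k=d$.

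**Assumption 6.4.** *We are given $\kappa\ge1$ and $U\ge2$ such that $\kappa(w^*,D(s^*))\le\kappa$ for some $w^*\ge0$ and $s^*\in[1/U,1]^k$.*

We use the schedule of Das et al. [2026]: freeze the outer variable, run the inner problem long enough to get a reliable signal, and take one mirror descent step. Here the signal is a dual certificate.

> **Algorithm 1: Joint Scaling.** Set $\zeta=\varepsilon/22$ and $s=\mathbf 1$. Repeat:
>
> 1. Run the inner solver of Lemma B.1 on $AD(s)^{-1/2}$.
> 2. If it returns weights $w$, output $(w,D(s))$.
> 3. Otherwise it returns PSD matrices $Z,Y$. For each $j$, set $v_j=(1+\zeta)\langle E_j,Z\rangle-\langle E_j,Y\rangle$ and $s_j\leftarrow s_j/(1+\zeta v_j/6)$.

**Theorem 6.5.** *Under Assumption 6.4, for $\varepsilon,\delta\in(0,1)$, Algorithm 1 outputs a pair with $\kappa(w,D(s))\le(1+\varepsilon)\kappa$ with probability at least $1-\delta$. It makes $O(k\log U/\varepsilon^2)$ scale updates. Each costs $\widetilde O(\kappa^{1.5})$ products and $\widetilde O((n+d)\kappa^{1.5})$ further arithmetic operations.*

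Here $\widetilde O$ hides polynomials in $1/\varepsilon$, $\log(nd\kappa/\delta)$ and $\log\log(4U)$. The proof is in Appendix B.

**Tightness.** For $k=d$, Corollary 6.2 shows that some polynomial factor in $k$ is unavoidable. In that case the algorithm's benefit is its running time, $\widetilde O(\mathrm{nnz}(A)\,d\,\kappa^{1.5}\log U)$. For sparse matrices with small $\kappa$, this is below the $\Omega(d^{3.5})$ cost of generic solvers quoted by Jambulapati et al. [2023].

### 6.3 Proof Sketch: Hiding a Long Path

We start from a layered graph whose edges are secretly *live* or *dead*, with a unique live path from the source. Each edge is a domain of Gaussian examples. A dead edge has one feature with inflated variance. The proof has three parts.

1. **The path gives a good scaling.** Weighting the live path and folding it as in Section 5 gives $\kappa<2$.
2. **A good scaling reveals the path.** Dead edges can carry little weight. A cut argument then forces weight onto the last edge of the path. It uses a single test vector, so the approximation factor does not compound along the tree.
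3. **Products reveal the path slowly.** A product detects the inflated variance only if it concentrates on the right edge or feature. Each step therefore advances only logarithmically many layers.

## 7 Conclusion

Data weights and feature scales can each be tuned with a nearly dimension-free number of products, but they cannot be tuned together in this way. The joint optimum can depend on a chain far longer than its condition number suggests.

Two limitations remain. We have not optimized the exponent $1/500$, and the true exponent is open. Also, the lower bound concerns access through products. It does not exclude a nearly linear time algorithm that reads individual entries.

# Appendix

## A Detailed Version and Proof of Theorem 6.1

**Parameters.** Let $h=2^L$ and $M=2^r$, and set
$$\beta^2=2^{-29}h^{-10},\qquad G=\frac{2g^2}{\beta^2},\qquad\eta=\frac1{40hG},\qquad\gamma=\eta^{-3/2}.$$

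**The graph.** Each layer $0,\dots,h$ has node set $\{0,1\}^{r+1}$. A *switch* is a pair $(\ell,z)\in[h]\times\{0,1\}^r$. It has four edges, from $(a,z)$ in layer $\ell-1$ to $(z,b)$ in layer $\ell$, for $a,b\in\{0,1\}$.

A hidden table $f$ assigns a bit to each switch. An edge is *live* if $a\oplus b=f(\ell,z)$, and *dead* otherwise. Between consecutive layers, the live edges form a perfect matching, and so do the dead edges. The *live path* follows live edges from the all-zero node $x_0$ of layer $0$.

We sample $f$ as follows. Draw a uniform table $\bar f$ and independent uniform bits $b_1,\dots,b_h$. Put $b_\ell=0$ for $\ell\le0$, and $z_\ell=(b_{\ell-r},\dots,b_{\ell-1})$. Obtain $f$ from $\bar f$ by overwriting
$$f(\ell,z_\ell)=b_{\ell-r-1}\oplus b_\ell,\qquad\ell\in[h].\tag{2}$$
The live path then passes through the switches $(\ell,z_\ell)$.

**The hidden matrix.** Each edge has an $M\times M$ block with columns indexed by $\{0,1\}^r$. Its entries are independent $N(0,1)$, with one exception: for a dead edge of switch $(\ell,z)$, column $z$ has variance $\gamma^2$. Stacking all blocks gives a matrix $X$ with $M$ columns.

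**Columns of $A$.** There are three kinds, at most $8hM^2$ in total.

- An *interval column* $(I,x,y)$ for every dyadic interval $I\subseteq[h]$, node $x$ in layer $\min I-1$, and node $y$ in layer $\max I$.
- A *root column* $o$.
- Two columns $z^+,z^-$ for each $z\in\{0,1\}^r$. Put $p_z=(e_{z^+}+e_{z^-})/\sqrt2$ and $q_z=(e_{z^+}-e_{z^-})/\sqrt2$. The subscript $0$ denotes the all-zero string.

**Rows of $A$.** There are five kinds. In each, brackets mark the *leading part*.

1. *Splitting rows.* $[e_{(I,x,y)}]-e_{(I',x,x')}-e_{(I'',x',y)}$ for each $I$ with halves $I',I''$ and all $x,x',y$. Also $[e_o]-e_{([h],x_0,y)}$ for all $y$.
2. *Edge rows.* $[e_{(\{\ell\},x,y)}]+\sum_z\xi_zp_z$ for each edge from $x$ in layer $\ell-1$ to $y$, and each row $\xi$ of its block.
3. *Floor rows.* $[e_c]+2\sqrt G\,p_0$ for each interval column $c$.
4. *Hadamard rows.* $[\sum_z(-1)^{u\cdot z}q_z]+\beta e_o$ for each $u\in\{0,1\}^r$.
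5. *Base rows.* $[p_z]$ for each $z$.

Only the entries coming from $X$ are random.

**The good event.** Let $\mathcal E$ be the event that all of the following hold.

- (E1) The $hM\times M$ submatrix of $X$ belonging to the live path has norm at most $3\sqrt{hM}$.
- (E2) Every row of $X$ has squared norm at least $M/2$.
- (E3) For each dead edge of each switch $(\ell,z)$, at most $2\eta M$ rows of its block have $|\xi_z|<\eta\gamma$.
- (E4) All entries of $X$ have magnitude at most $\gamma M$.

**Theorem A.1 (Detailed version of Theorem 6.1).** *Suppose $T,N\ge1$,*
$$h\ge(T+1)(r+1)\quad\text{and}\quad1600\,\gamma^5h^2N\le\sqrt M.\tag{3}$$
*Then $\Pr[\mathcal E]\ge19/20$. Every algorithm with horizon $T$ and budget $N$ satisfies*
$$\Pr[\mathcal E\text{ and }\kappa(w,D)\le g]\le1/10.$$
*On $\mathcal E$, $h$ sequential products suffice to find a pair with $\kappa(w,D)<2$.*

*Proof.* We use two standard bounds. A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$, and $\Pr[\chi^2_M\le M/2]\le e^{-M/16}$. For (E3), each row satisfies $|\xi_z|<\eta\gamma$ with probability at most $\eta$, and Hoeffding's inequality applies. Thus
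$$\Pr[\mathcal E^c]\le e^{-hM/2}+4hM^2e^{-M/16}+2hMe^{-2\eta^2M}+8hM^3e^{-M^2/2}.$$
By (3), $M\ge10^6$, $h\le M$ and $\eta^2M\ge\sqrt M$. So the sum is below $1/20$.

Define the weight of an edge as the total weight of its rows. Given the output $w$, list the labels $z$ of the $\lfloor4G\rfloor$ heaviest edges. By Lemma A.3, if $\mathcal E$ holds and $\kappa(w,D)\le g$, this list contains $z_h$. By Lemma A.4, it contains $z_h$ with probability at most $1/20+4G/M\le1/10$.

For the last claim, suppose we have reached node $(a,z)$ of the live path. The product $Ap_z$ reveals column $z$ of the blocks of both outgoing edges. For the live edge, its squared norm is at most $9hM$ by (E1). For the dead edge, it is at least $(M/2)(\eta\gamma)^2=20hGM$ by (E3). So $h$ products find the path, and Lemma A.2 supplies the scaling. ∎

*Proof of Theorem 6.1.* Let $h$ be the least power of two that is at least $(T+1)\lceil\log_2d\rceil$. Let $M$ be the largest power of two with $8hM^2\le d$. Then $r+1\le\log_2d$ and $\sqrt M\ge(d/(32h))^{1/4}$. Since $\gamma^5h^2=O(g^{15}h^{84.5})$, condition (1) implies (3) for large $C$.

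Condition on $\mathcal E$, and pad to $d$ columns by a direct sum with an identity matrix. The padding can be given unit weights and scales, and it cannot lower a condition number. There are at most $8hM^3+4hM^2+d\le d^{3/2}$ rows. By (3), $\gamma M\le d$ and $4G\le d$, so (E4) and Lemma A.2 give (I). Theorem A.1 gives (III). It also gives (II), because $(1/10)/(19/20)<1/9$. ∎

**Lemma A.2 (The path gives a good scaling).** *On (E1), the live path determines a pair with $\kappa(w,D)\le49/25$. For any $d\ge\max(8hM^2,4G)$, its scales and nonzero weights can be taken in $[d^{-2},d]$.*

*Proof.* Put $\rho=2^{-9}$, $Q=2^{11}h$ and $\sigma=1/(4Gd)$, so that $\beta^2=\rho^{L+2}/Q$. Call an interval column *active* if both its nodes lie on the live path. Choose the following scales.

| Column | Scale |
|---|---|
| Active, with interval of length $2^t$ | $\rho^t$ |
| Root | $\rho^{L+1}$ |
| Inactive interval column | $\sigma$ |
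| $z^\pm$ | $Q$ |

For the root and each active column with $|I|\ge2$, select the splitting row with that leading column whose other columns are active. Give it weight equal to the scale of its leading column. Give weight $1/M$ to each edge row of the live path, and $\sigma$ to the floor row of each inactive column. Give weight $Q/M$ to each Hadamard row, and $Q$ to each base row. All other weights are zero. These values lie in the stated range.

Write $\mathrm{diag}(w)^{1/2}AD^{-1/2}=E+R$, where $E$ collects the leading parts. Each interval column, and the root, receives total leading weight equal to its scale. The Hadamard rows contribute $Q\sum_zq_zq_z^\top$ before scaling, and the base rows contribute $Q\sum_zp_zp_z^\top$. Hence $E^\top E=I$.

We bound the squared norm of $R$ on each family of rows.

- The selected splitting rows have remainders with disjoint supports, giving at most $2\rho$.
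- The edge rows give at most $9hM/(MQ)=9/2048$, by (E1).
- The floor rows give at most $d\sigma\cdot4G/Q=1/Q$.
- The Hadamard rows give $Q\beta^2/\rho^{L+1}=\rho$.

The sum is below $1/36$. So every singular value of $E+R$ lies in $[5/6,7/6]$. ∎

**Lemma A.3 (A good scaling reveals the path).** *Suppose (E2) and (E3) hold and $\kappa(w,D)\le g$. Then at most $4G$ edges are at least as heavy as the last edge of the live path.*

*Proof.* Rescale $w$ and $D$ so that $D\preceq H\preceq gD$ and $D_{oo}=1$, where $H=H(w)$.

*Step 1: bounding the load.* Let $W$ be the total weight of the Hadamard rows. Then $\beta^2W\le H_{oo}\le g$. Only these rows have a component along $q_z$, so
$$\tfrac12(D_{z^+z^+}+D_{z^-z^-})=q_z^\top Dq_z\le q_z^\top Hq_z=W\le g/\beta^2.$$
Since $H\preceq gD$, every $v$ in the span of the $p_z$ satisfies $v^\top Hv\le G\|v\|^2$. Taking $v=p_0$ shows that the floor rows have total weight at most $1/4$. Keeping only the edge rows gives
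$$\sum_{\text{edge rows }i}w_i\,\xi_i\xi_i^\top\preceq G\,I_M.\tag{4}$$

*Step 2: dead edges are light.* By (4) and (E2), each edge row has weight at most $2G/M$. Taking traces in (4), all edges together have weight at most $2G$.

Consider a dead edge with label $z$. By the $(z,z)$ entry of (4), its rows with $|\xi_z|\ge\eta\gamma$ have total weight at most $G/(\eta\gamma)^2=\eta G$. By (E3), its other rows have total weight at most $4\eta G$. So the edge has weight at most $5\eta G=1/(8h)$.

*Step 3: a cut.* Let $\varphi$ be the indicator of the live-path nodes in layers $0,\dots,h-1$. Define
$$\theta=e_o-\beta q_0+\sum_{(I,x,y)}\big(\varphi(x)-\varphi(y)\big)\,e_{(I,x,y)}.$$
Splitting rows are orthogonal to $\theta$, by telescoping and because $\varphi(x_0)=1$ while $\varphi=0$ on layer $h$. Hadamard rows give $-\beta+\beta=0$, and base rows give $0$. Floor rows have inner product at most $1$ in magnitude.

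An edge row has inner product $\varphi(x)-\varphi(y)$. Since the live edges form matchings, this is nonzero only on the last edge of the live path and on at most $2h$ dead edges. If that last edge has weight $W_{\rm last}$, then
$$1=D_{oo}\le\theta^\top D\theta\le\theta^\top H\theta\le W_{\rm last}+\frac{2h}{8h}+\frac14.$$
So $W_{\rm last}\ge1/2$. The total edge weight is at most $2G$, and the claim follows. ∎

**Lemma A.4 (Products reveal the path slowly).** *Under (3), an algorithm with horizon $T$ and budget $N$ that lists $m$ labels includes $z_h$ with probability at most $1/20+m/M$.*

*Proof.* Fix the algorithm's randomness. A product with $A$ or $A^\top$ can be computed from one product with $X$ or $X^\top$, so we let it query $X$ directly.

*Step 1: hybrids.* For $0\le j\le T+1$, put $h_j=h-(T+1-j)(r+1)\ge0$. Let $f^j$ be $\bar f$ with (2) applied only for $\ell\le h_j$. Then $f^{T+1}=f$, and $f^j$ depends only on $\bar f$ and $b_1,\dots,b_{h_j}$.

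Given $(\bar f,b)$, let $P^j_t$ be the law of the transcript after $t$ steps when $X$ is drawn using table $f^j$. Define
$$\epsilon_t=\mathbb E_{\bar f,b}\,\mathrm{TV}(P^t_t,P^{t+1}_t),\qquad\epsilon_0=0.$$

*Step 2: leverage.* Fix $1\le t\le T$. Let $\mathcal U$ and $\mathcal V$ be the spans of the left and right query vectors in steps $1,\dots,t$. They are determined by the transcript after $t-1$ steps. Put
$$\mathrm{lev}(\ell,z)=\|\Pi_{\mathcal V}e_z\|^2+\sum_{i\in\text{rows of switch }(\ell,z)}\|\Pi_{\mathcal U}e_i\|^2,\qquad\Lambda=\sum_{h_t<\ell\le h_{t+1}}\mathrm{lev}(\ell,z_\ell).$$
For each $\ell$, we have $\sum_z\mathrm{lev}(\ell,z)\le\dim\mathcal V+\dim\mathcal U\le N$.

For $\ell>h_t$, the label $z_\ell$ consists of bits with index above $h_{t-1}$. It is therefore uniform and independent of $f^{t-1}$. With $\lambda=40T(r+1)N/M$, Markov's inequality gives $\mathbb E\,P^{t-1}_{t-1}(\Lambda>\lambda)\le1/(40T)$. Consequently,
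$$\mathbb E\,P^t_{t-1}(\Lambda>\lambda)\le\epsilon_{t-1}+\frac1{40T}.\tag{5}$$

*Step 3: changing the table.* Let $J$ consist of the entries in column $z_\ell$ of the four blocks of switch $(\ell,z_\ell)$, for $h_t<\ell\le h_{t+1}$. Then $|J|=4M(r+1)$, and the variances under $f^t$ and $f^{t+1}$ agree outside $J$.

The answers are linear measurements of $X$. Their span $\mathcal S$ has projector
$$\Pi_{\mathcal S}Y=\Pi_{\mathcal U}Y+(I-\Pi_{\mathcal U})Y\Pi_{\mathcal V}.$$
If $Y_\ell$ is supported on the part of $J$ from layer $\ell$, then
$$\|\Pi_{\mathcal S}Y_\ell\|_F^2\le\|\Pi_{\mathcal U}Y_\ell\|_F^2+\|Y_\ell\Pi_{\mathcal V}\|_F^2\le\mathrm{lev}(\ell,z_\ell)\|Y_\ell\|_F^2.$$
By Cauchy–Schwarz over $\ell$, $\|\Pi_{\mathcal S}\Pi_J\|^2\le\Lambda$, where $\Pi_J$ projects onto the coordinates in $J$. Lemma A.5 and (5) now give
$$\epsilon_t\le\epsilon_{t-1}+\frac1{40T}+\gamma^5\lambda\sqrt{M(r+1)}.$$

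*Step 4: conclusion.* Summing over $t$ and using (3),
$$\epsilon_T\le\frac1{40}+\frac{40\gamma^5h^2N}{\sqrt M}\le\frac1{20}.$$
The label $z_h$ is uniform and independent of $f^T$. Under that table, the list contains it with probability at most $m/M$. Passing to $f^{T+1}=f$ adds at most $\epsilon_T$. ∎

**Lemma A.5 (Adaptive Gaussian measurements).** *Let $P=N(0,\Sigma)$ and $P'=N(0,\Sigma')$, where $\Sigma,\Sigma'$ are diagonal with entries in $[1,\gamma^2]$ and agree outside $J$. A deterministic algorithm makes adaptive linear measurements with span $\mathcal S$. Let $\mathcal B$ be the event $\|\Pi_{\mathcal S}\Pi_J\|^2>\lambda$. Then its two transcript laws are at total variation distance at most*
$$P(\mathcal B)+\tfrac12\gamma^5\lambda\sqrt{|J|}.$$

*Proof.* Stop the algorithm just before a measurement that would cause $\mathcal B$. The original distance is at most $P(\mathcal B)$ plus the distance between the stopped transcripts. So assume $\mathcal B$ never occurs.

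Whiten by $\Sigma^{-1/2}$. The unknown vector $x$ then has law $N(0,I)$ under $P$ and $N(0,I+\Delta)$ under $P'$. Here $\Delta$ is diagonal and supported on $J$, with $\|\Delta\|\le\gamma^2$ and $I+\Delta\succeq\gamma^{-2}I$.

A measurement vector $v\in\mathcal S$ becomes $\Sigma^{1/2}v$, and
$$\|\Pi_J\Sigma^{1/2}v\|^2\le\gamma^2\lambda\|v\|^2\le\gamma^2\lambda\|\Sigma^{1/2}v\|^2.$$
Thus the projector $\Pi$ onto the whitened span satisfies $\|\Pi\,\Pi_J\|^2\le\gamma^2\lambda$.

Discard redundant measurements and orthonormalize the rest in order, obtaining the columns of a matrix $\Phi$. Put $y=\Phi^\top x$ and $\Gamma=\Phi^\top\Delta\Phi$. Each direction is determined by earlier answers. By the chain rule, the likelihood ratio therefore has the same form as for fixed directions:
$$2\log\frac{dP}{dP'}=\log\det(I+\Gamma)+y^\top\big((I+\Gamma)^{-1}-I\big)y\le\mathrm{tr}\,\Gamma-y^\top\Gamma y+\gamma^2\|\Gamma y\|^2.$$
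The inequality uses $(I+\Gamma)^{-1}=I-\Gamma+\Gamma(I+\Gamma)^{-1}\Gamma$ and $I+\Gamma\succeq\gamma^{-2}I$.

Under $P$, the law of $x$ given the transcript is $N(\Pi x,I-\Pi)$. Since $\mathbb Ex_j^2=1$, this gives $\mathbb E(\Pi x)_j^2=\mathbb E\,\Pi_{jj}$. Hence
$$\mathbb E[\mathrm{tr}\,\Gamma-y^\top\Gamma y]=\sum_{j\in J}\Delta_{jj}\,\mathbb E\big[\Pi_{jj}-(\Pi x)_j^2\big]=0.$$
Also, $\Gamma y=\Phi^\top\Delta\Pi x$, so
$$\mathbb E\|\Gamma y\|^2\le\gamma^2\lambda\cdot\gamma^4\sum_{j\in J}\mathbb E\,\Pi_{jj}\le\gamma^8\lambda^2|J|.$$
The Kullback–Leibler divergence is thus at most $\frac12\gamma^{10}\lambda^2|J|$. Pinsker's inequality finishes the proof. ∎

## B Proof of Theorem 6.5

Put $\mu=1/\kappa$. For the current scales $s$, write $A_i=D(s)^{-1/2}a_ia_i^\top D(s)^{-1/2}$ and $\widetilde H(w)=\sum_iw_iA_i$. A *density* is a PSD matrix of trace one.

*Proof of Theorem 6.5.* Let $u_j=s^*_j/s_j$. After rescaling $w^*$, Assumption 6.4 reads $\mu D(u)\preceq\widetilde H(w^*)\preceq D(u)$. If Lemma B.1 returns $(Z,Y)$, then
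$$(1+\zeta)\mu\langle D(u),Z\rangle\le(1+\zeta)\langle\widetilde H(w^*),Z\rangle\le\mu\langle\widetilde H(w^*),Y\rangle\le\mu\langle D(u),Y\rangle.$$
So $\langle u,v\rangle\le0$. Because $Z$ and $Y$ are densities, $\sum_jv_j=\zeta$ and $\|v\|^2\le3$.

Consider $\Psi=\sum_j(u_j-1-\log u_j)\ge0$, which starts at most $k\log U$. An update multiplies $u_j$ by $1+\zeta v_j/6$. Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, it changes $\Psi$ by at most
$$\frac\zeta6\langle u,v\rangle-\frac{\zeta^2}6+\frac{\zeta^2}{36}\|v\|^2\le-\frac{\zeta^2}{12}.$$
After at most $12k\log U/\zeta^2$ updates, the inner solver must therefore return weights. Their condition number is at most $\kappa/(1-11\zeta)\le(1+\varepsilon)\kappa$. A union bound over all sketches gives the stated probability. ∎

The two lemmas below use the following standard facts.

**Sketching (Johnson–Lindenstrauss).** Let $F\ne0$ be symmetric, and let $\Xi$ be a fresh Gaussian matrix with $O(\log(2n/\delta')/\zeta^2)$ columns. The *sketch of $F^2$* is the density $F\Xi\Xi^\top F/\|F\Xi\|_F^2$. With probability $1-\delta'$, its inner product with every $A_i$ is within a factor $e^{\zeta}$ of $\langle A_i,F^2\rangle/\mathrm{tr}F^2$.

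**Exponentials [Sachdeva and Vishnoi, 2014].** On $[0,b]$, the function $e^{-t}$ is approximated within $\delta_0$ by a polynomial of degree $O\big(\sqrt{\max(b,\log(1/\delta_0))\log(1/\delta_0)}\big)$.

**Lemma B.1 (Inner solver).** *With high probability, $\widetilde O(\kappa^{1.5})$ products suffice to find one of the following:*

- *weights with $(1-11\zeta)\mu I\preceq\widetilde H(w)\preceq I$;*
- *densities $Z,Y$, given by factors of rank $\widetilde O(1)$, with $\mu\langle A_i,Y\rangle\ge(1+\zeta)\langle A_i,Z\rangle$ for all $i$.*

*Proof.* Run $m=\lceil\kappa\log(2d)/\zeta^2\rceil$ rounds. In round $t$, put $S_t=\zeta\sum_{t'<t}\widetilde H(w_{t'})$ and $Z_t=e^{-S_t}/\mathrm{tr}\,e^{-S_t}$. Let $F_t$ be a polynomial in $S_t$ approximating $e^{-S_t/2}$ within $\exp(-C'\log(2d\kappa/\zeta)/\zeta)$, for a large constant $C'$. Since $\|S_t\|\le\zeta m$, degree $\widetilde O(\sqrt\kappa)$ suffices.

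Let $\widehat Z_t$ be the sketch of $F_t^2$, or any rank-one density if $F_t=0$. Apply Lemma B.2 with $c_i=\langle A_i,\widehat Z_t\rangle/\mu$. If it returns $Y$, output $(\widehat Z_t,Y)$. Otherwise let $w_t$ be the weights it returns. If all rounds finish, output their average $w$. Then $\widetilde H(w)=S_{m+1}/(\zeta m)\preceq I$.

If $\lambda_{\min}(S_t)\ge\zeta m\mu$ for some $t$, the lower bound holds because $S_t$ is increasing. Otherwise $\mathrm{tr}\,e^{-S_t}\ge e^{-\zeta m\mu}$ in every round. Our accuracy then puts $F_t^2/\mathrm{tr}F_t^2$ within $\zeta\mu$ of $Z_t$ in trace norm. Therefore
$$\langle Z_t,\widetilde H(w_t)\rangle\ge e^{-8\zeta}\mu-\zeta\mu\ge(1-9\zeta)\mu.$$
The Golden–Thompson inequality and $0\preceq\widetilde H(w_t)\preceq I$ give
$$\mathrm{tr}\,e^{-S_{t+1}}\le\mathrm{tr}\,e^{-S_t}\big(1-\zeta(1-\zeta)\langle Z_t,\widetilde H(w_t)\rangle\big).$$
Hence $\lambda_{\min}(S_{m+1})\ge\zeta m\mu(1-10\zeta)-\log d$. Dividing by $\zeta m$ proves the claim. ∎

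**Lemma B.2 (Packing step).** *Given $c\in\mathbb R^n_{\ge0}$, with high probability $\widetilde O(1)$ products suffice to find one of the following:*

- *$w\ge0$ with $\widetilde H(w)\preceq I$ and $\langle c,w\rangle\ge e^{-7\zeta}$;*
- *a factored density $Y$ of rank $\widetilde O(1)$ with $\langle A_i,Y\rangle\ge(1+\zeta)c_i$ for all $i$.*

*Here we assume $c_i=0$ whenever $A_i=0$, as holds in Lemma B.1.*

*Proof.* Discard indices with $c_i=0$. If none remain, return any rank-one density. Put $B_i=A_i/c_i$ and $B(x)=\sum_ix_iB_i$. Let $p\ge3$ be the least odd integer with $d^{1/p}\le e^\zeta$, and let $\|\cdot\|_{S_p}$ be the Schatten norm. Using a sketch of $I$, choose $x^0$ with $x^0_i\,\mathrm{tr}B_i\in[1/(2n),1/n]$.

In each iteration, compute a sketch $\widehat Y$ of $B(x)^{p-1}$. Multiply $x_i$ by $1+\zeta/p$ whenever $\langle B_i,\widehat Y\rangle\le1+3\zeta$. Stop once $\|x-x^0\|_1\ge1/\zeta$.

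*Step 1: growth of the potential.* Let an iteration add $\Delta$ to $B=B(x)$, so $0\preceq\Delta\preceq(\zeta/p)B$. Work on the range of $B$. Put $C_t=B+t\Delta$ and $\psi(t)=\mathrm{tr}(\Delta C_t^{p-1})$. Then
$$\psi'(t)=\sum_{j=0}^{p-2}\mathrm{tr}(\Delta C_t^j\Delta C_t^{p-2-j})\le(p-1)\,\mathrm{tr}(\Delta C_t^{-1}\Delta C_t^{p-1})\le\zeta\psi(t).$$
The first inequality follows in an eigenbasis of $C_t$ from
$$a^jb^{p-2-j}+b^ja^{p-2-j}\le a^{p-1}/b+b^{p-1}/a.$$
The second uses $\Delta C_t^{-1}\Delta\preceq(\zeta/p)\Delta$.

It follows that $\mathrm{tr}(B+\Delta)^p\le\mathrm{tr}B^p+pe^\zeta\psi(0)$. Concavity of $t^{1/p}$ and $\mathrm{tr}B^{p-1}\le d^{1/p}\|B\|_{S_p}^{p-1}$ give
$$\|B+\Delta\|_{S_p}-\|B\|_{S_p}\le e^{2\zeta}\frac{\langle\Delta,B^{p-1}\rangle}{\mathrm{tr}B^{p-1}}\le e^{3\zeta}\langle\Delta,\widehat Y\rangle.$$
By the update rule, at all times
$$\|B(x)\|\le\|B(x)\|_{S_p}\le1+e^{6\zeta}\|x-x^0\|_1.\tag{6}$$

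*Step 2: the two outcomes.* If the loop stops, (6) gives $\|B(x)\|\le e^{7\zeta}\|x\|_1$. Return $w_i=x_i/(c_ie^{7\zeta}\|x\|_1)$.

Until it stops, (6) gives $x_i\,\mathrm{tr}B_i\le3/\zeta$, since $B_i$ has rank one. So each coordinate is increased at most $R=\lceil\log(6n/\zeta)/\log(1+\zeta/p)\rceil$ times. If the loop has not stopped after $\lceil R/\zeta\rceil$ iterations, return the average $Y$ of the sketches. For every $i$,
$$\langle B_i,Y\rangle\ge(1-\zeta)(1+3\zeta)\ge1+\zeta.\qquad∎$$
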